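\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Rcal}{\mathcal R}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\arcosh}{arcosh}

\title{The Exact Exchange Rate Between Domains\\ with the Same Joint Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian domain adaptation bounds compare two domains through the disagreements and joint errors of pairs of voters. We determine how much these statistics, and their analogues for $k$ voters, say about the number of labels that adaptation requires. Under label noise $\eta$, two sources with the same joint errors up to an even order $k$ can be exchanged at a rate of $\coth^2\big(\frac k2\arcosh\frac1{1-2\eta}\big)$ labels per label, for every set of voters and every target. This constant is exact. Without noise, $m$ labels become $\Theta(m+m^2/k^2)$ in the worst case. Both upper bounds follow from a new domain adaptation bound that transfers an arbitrary learner from one domain to another. We also give a majority vote that comes within a constant factor of the minimax risk for every pair of marginals, using an optimal order of unlabeled source examples.
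\end{abstract}

\section{Introduction}

In domain adaptation (DA), the labels come from a source distribution and the classifier is evaluated on a different target distribution. Many analyses compare the two domains through pairs of classifiers. This is so for the $\Hcal\Delta\Hcal$-divergence and the discrepancy \cite{BD10,MMR09}, for transfer exponents and moduli of transfer \cite{HK19,HK24}, and for the PAC-Bayesian bounds of Germain et al.\ \cite{G13,G15,G16}. In particular, \cite{G15} splits the gap between source and target risks into a difference of disagreements and a difference of joint errors, and calls for algorithms that control the latter.

These results do not say whether such statistics are \emph{sufficient}. If two sources have the same disagreements and joint errors, are their labels equally useful for a given target? If they are not, how many voters must be examined at a time? We answer both questions for arbitrary sets of voters, with no assumption of convexity, smoothness or overlap between the domains. Suppose that the labels are those of an unknown voter, flipped with probability $\eta$, and that two sources have the same joint errors up to an even order $k$.
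\begin{itemize}
\item If $\eta>0$, the target joint error attainable with $m$ labels from one source is attainable, up to a vanishing term, with $(\kappa+o(1))m$ labels from the other, where
\begin{equation}\label{eq:kappa}
\kappa=\kappa(k,\eta)=\coth^2\Big(\frac k2\arcosh\frac1{1-2\eta}\Big).
\end{equation}
No smaller constant works (Theorem~\ref{thm:exact}). For pairs of voters, $\kappa=1/(4\eta(1-\eta))$.
\item Uniformly in $\eta\ge0$, and at a fixed accuracy, the worst-case rate is of order $1+\min\{m,1/\eta\}/k^2$ (Theorem~\ref{thm:clean}). Without noise, pairs therefore determine the number of labels only up to squaring. Joint errors of order about $\sqrt m$ are necessary and sufficient to determine it up to a constant.
\end{itemize}
We also show that a Gibbs posterior, whose prior is chosen from unlabeled data, competes with the best learner that knows both marginals (Theorem~\ref{thm:algo}). At a fixed accuracy it uses $O(m\ln|\Hcal|)$ unlabeled source examples, and this is optimal (Proposition~\ref{prop:unlabeled}).

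Section~\ref{s:setting} fixes the notation. Section~\ref{s:da} recalls the bound of \cite{G15} and the closest related work. The new results are in Section~\ref{s:new}.

\section{PAC-Bayesian Setting}\label{s:setting}

Let $X$ be the input space, let $Y=\{-1,+1\}$, and let $\Hcal$ be a set of $n$ voters $h:X\to Y$. We take $X$ finite to avoid questions of measurability. No bound depends on $|X|$, and only Section~\ref{s:unlabeled} involves $n$. A \emph{domain} is a distribution $P$ on $X\times Y$, and a \emph{marginal} is a distribution $D$ on $X$.

A \emph{score} is a function $f:X\to[-1,1]$. Its Gibbs classifier predicts $+1$ with probability $(1+f(x))/2$. A posterior $\rho$ on $\Hcal$ defines the score $f_\rho=\E_{h\sim\rho}h$, which we call a \emph{vote}, and the majority vote $B_\rho=\sign f_\rho$.

\begin{definition}\rm
On a domain $P$ with marginal $D$, the Gibbs risk, the joint error and the disagreement of a score $f$ are
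\[
R_P(f)=\E_{(x,y)\sim P}\frac{1-yf(x)}2,\qquad
e_P(f)=\E_{(x,y)\sim P}\frac{(y-f(x))^2}4,\qquad
d_D(f)=\E_{x\sim D}\frac{1-f(x)^2}2.
\]
\end{definition}

For $f=f_\rho$, the last two quantities are the probabilities that two voters drawn independently from $\rho$ are both wrong, and that they disagree. Expanding the square, and using Markov's inequality for the last relation, gives the standard facts \cite{L06,G15}
\begin{equation}\label{eq:basic}
R_P(f)=\tfrac12d_D(f)+e_P(f),\qquad e_P(f)\le R_P(f),\qquad R_P(\sign f)\le4\,e_P(f).
\end{equation}

A \emph{learner} maps labeled samples to scores. Since $R_P$ and $e_P$ are convex, a randomized learner can be replaced by its average. We will use the following case of the minimax theorem \cite{Sion}. If $L_1,\dots,L_N$ are continuous convex functions on a compact convex subset of a Euclidean space, then $\min_b\max_iL_i(b)=\max_\pi\min_b\sum_i\pi_iL_i(b)$, where $\pi$ ranges over probability vectors.

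\section{PAC-Bayesian Domain Adaptation and Its Minimax Risk}\label{s:da}

Let $P_s$ and $P_t$ be the source and target domains, with marginals $D_s$ and $D_t$. Our starting point is the following result.

\begin{theorem}[Theorem 2 and Proposition 4 of \cite{G15}]\label{thm:old}
For every posterior $\rho$,
\[
R_{P_t}(f_\rho)\le R_{P_s}(f_\rho)+\tfrac12\dis_\rho(D_s,D_t)+\lambda_\rho,
\]
where $\dis_\rho(D_s,D_t)=|d_{D_t}(f_\rho)-d_{D_s}(f_\rho)|$ and $\lambda_\rho=|e_{P_t}(f_\rho)-e_{P_s}(f_\rho)|$. If the domains have the same support, then $\lambda_\rho\le\sqrt{\chi^2(P_t\|P_s)\,e_{P_s}(f_\rho)}$.
\end{theorem}

To ask whether such terms capture the difficulty of a problem, we need to define that difficulty. Fix a noise rate $\eta\in[0,\frac12)$ and put $\gamma=1-2\eta$. For a marginal $D$ and a vote $f$, let
\[
P_{D,f}(x,y)=D(x)\,\frac{1+\gamma yf(x)}2 .
\]
When $f$ is a single voter $h$, called the \emph{teacher}, the labels are those of $h$ flipped with probability $\eta$. Let $P_{t,h}$ be the law of $(x,h(x))$ for $x\sim D_t$. With $\Hcal$, $D_t$ and $\eta$ understood, the minimax target risk and joint error attainable with $m$ labels from the source $D$ are
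\[
\Rcal(m,D)=\min_A\max_{h\in\Hcal}\E_{S\sim P_{D,h}^m}R_{P_{t,h}}(A(S)),\qquad
\Ecal(m,D)=\min_A\max_{h\in\Hcal}\E_{S\sim P_{D,h}^m}e_{P_{t,h}}(A(S)).
\]
The learner $A$ is unrestricted and may depend on both marginals.

For a prior $\pi$, the Gibbs posterior is $\rho_{\pi,S}(h)\propto\pi(h)\prod_{(x,y)\in S}(1+\gamma yh(x))$. The next statement combines the minimax theorem with the classical comparison of the Bayes and Gibbs rules \cite{HKS94}.

\begin{proposition}\label{prop:bayes}
We have $\Ecal(m,D)=\frac12\max_\pi\E d_{D_t}(f_{\rho_{\pi,S}})$, where $h\sim\pi$ and $S\sim P_{D,h}^m$. Moreover, $\Ecal(m,D)\le\Rcal(m,D)\le2\,\Ecal(m,D)$.
\end{proposition}
\begin{proof}
The vote $f=f_{\rho_{\pi,S}}$ is the conditional mean of $h$ given $S$. It therefore minimizes the $\pi$-averaged joint error, and the minimum is $\E(1-f(x)^2)/4=\frac12\E d_{D_t}(f)$. By \eqref{eq:basic}, its averaged Gibbs risk is $\E d_{D_t}(f)$. Apply the minimax theorem to both losses, and use $e_P\le R_P$.
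\end{proof}

Several earlier results are close to our question. Hanneke and Kpotufe \cite{HK19,HK24} obtain rates that are minimax over families of problems with a given exponent or modulus, whereas $\Rcal(m,D)$ concerns one pair of marginals. Dong et al.\ \cite{DLM25} measure the difficulty of DA by the posterior uncertainty of the target labels. Like Proposition~\ref{prop:bayes}, this involves the entire source distribution. Rejection sampling converts source labels into target labels \cite{PGL18}, but needs control of the density ratio. In other settings, Kunisky \cite{K20} bounds likelihood ratio norms in terms of pairwise overlaps, and Grama and Nussbaum \cite{GN98} obtain Gaussian approximations of binary regression under smoothness conditions.

Our proofs borrow three ideas. Exchanging observations one at a time comes from the theory of less noisy channels \cite{KM77,MP18,AB20}. Chebyshev polynomials produce a square-root threshold in approximate inclusion-exclusion \cite{LN90}. There the threshold is the square root of the number of events, while here it is the square root of the sample size and the number of voters plays no role. Finally, lower bounds by moment matching are classical in functional estimation \cite{LNS99}.

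\section{New Results}\label{s:new}

\subsection{Joint Errors of Higher Order}

From now on $k=2j\ge2$ is even. The joint errors of a domain \emph{up to order $k$} are the probabilities that $h_1,\dots,h_l$ are all wrong, for $l\le k$ and $h_1,\dots,h_l\in\Hcal$.

\begin{definition}\rm
Let $\mathcal P_k$ be the set of functions $X\times Y\to[0,1]$ that are polynomials of degree at most $k$ in the variables $yh(x)$, $h\in\Hcal$. Let $\mathcal Q_k$ be the set of functions $X\to[0,1]$ that are linear combinations of products of an even number, at most $k$, of voters. For $\beta\ge1$, put
\[
\lambda_k(P,P')=\max_{\phi\in\mathcal P_k}\Big|\E_P\phi-\E_{P'}\phi\Big|,\qquad
\dis_{k,\beta}(D\|D')=\max_{q\in\mathcal Q_k}\Big(\E_Dq-\beta\E_{D'}q\Big).
\]
We write $D\equiv_kD'$ if every $q\in\mathcal Q_k$ has the same mean under $D$ and $D'$.
\end{definition}

The indicator that $h$ is wrong is $(1-yh(x))/2$. Hence $\lambda_k(P,P')=0$ exactly when $P$ and $P'$ have the same joint errors up to order $k$. Under $P_{D,f}$, the mean of $\prod_{i\le l}yh_i(x)$ is $\E_D\prod_ih_i$ if $l$ is even, and $\gamma\E_Df\prod_ih_i$ if $l$ is odd. It follows that, for any vote $f$,
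\begin{equation}\label{eq:equiv}
D\equiv_kD'\quad\Longleftrightarrow\quad\lambda_k(P_{D,f},P_{D',f})=0 .
\end{equation}

For $k=2$ these are uniform versions of the terms of Theorem~\ref{thm:old}. Indeed, $D\equiv_2D'$ means that $\dis_\rho(D,D')=0$ for all $\rho$, and $\lambda_2=0$ means that $\lambda_\rho=0$ for all $\rho$.

Let $C_j$ be the Chebyshev polynomial of degree $j$, so that $C_j(\cos\theta)=\cos j\theta$ and $C_j(\cosh\theta)=\cosh j\theta$. For $\eta>0$ we define
\begin{equation}\label{eq:omega}
\omega(u)=\frac{C_j(u)}{C_j(-1/\gamma)},\qquad w(u)=\frac{1-\omega(u)^2}{1-\gamma^2u^2}.
\end{equation}
The polynomial $1-\omega^2$ is even and vanishes at $\pm1/\gamma$, so $w$ is an even polynomial of degree $k-2$. The constant \eqref{eq:kappa} satisfies $1/\kappa=1-C_j(1/\gamma)^{-2}$. Therefore
\begin{equation}\label{eq:omegabound}
\frac1\kappa\le1-\omega(u)^2\le1\quad\text{on }[-1,1],\qquad\text{and}\qquad\kappa\le1+\frac1{k^2\eta}.
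\end{equation}
For the last inequality, take $\cosh\theta=1/\gamma$. Then $1/(\kappa-1)=\sinh^2j\theta\ge j^2\sinh^2\theta=j^2(\gamma^{-2}-1)\ge4j^2\eta$.

\subsection{A New Domain Adaptation Bound}

Like Theorem~\ref{thm:old}, our bound has a reference error, a divergence between marginals and a deviation between joint errors. The reference error is now that of an arbitrary learner $A$ trained on another marginal $D$, for instance on the target itself. The marginal $D'$ is the learner's model of the source.

\begin{theorem}\label{thm:bound}
Let $\eta\in(0,\frac12)$, $\beta\ge1$ and $m,M\ge1$, and let $D,D'$ be marginals. For every learner $A$ on $m$ examples, there is a learner $A'$ on $M$ examples such that, for all domains $P_s$ and $P_t$ and every vote $f^*$,
\begin{align*}
\E_{S'\sim P_s^M}e_{P_t}(A'(S'))\ \le\ &\E_{S\sim P_{D,f^*}^m}e_{P_t}(A(S))
+\frac M{4\beta}\dis_{k,\beta}(D\|D')+4M\lambda_k(P_s,P_{D',f^*})\\
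&+\frac14\Pr\Big[\Bin\Big(M,\frac1{\beta\kappa}\Big)<m\Big].
\end{align*}
\end{theorem}

The last term is negligible once $M$ is slightly above $\beta\kappa m$. The proof rests on a comparison between single examples.

\begin{lemma}\label{lem:one}
Let $(f^*,P,\sigma)$ be a random triple with finitely many values, where $f^*$ is a vote, $P$ is a domain and $\sigma\in\{-1,+1\}$. Given the triple, let $Z\sim P_{D,f^*}$ and $Z'\sim P$. Then
\[
\Var\E[\sigma\mid Z']\ \ge\ \frac1{\beta\kappa}\Var\E[\sigma\mid Z]-\frac1\beta\dis_{k,\beta}(D\|D')-16\E\lambda_k(P,P_{D',f^*}).
\]
\end{lemma}
\begin{proof}
Put $\bar\sigma=\sigma-\E\sigma$, $f(x)=\E f^*(x)$ and $c(x)=\E[\bar\sigma f^*(x)]$. Both $f$ and $c$ are linear combinations of voters. Fix $x$ and draw a label $y$ with mean $\gamma f^*(x)$. This label has probability $(1+\gamma yf(x))/2$. The conditional mean of $\bar\sigma$ given $y$, and the variance of that conditional mean, are
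\[
s(x,y)=\frac{\gamma y\,c(x)}{1+\gamma yf(x)},\qquad
g(x)=\sum_y\frac{1+\gamma yf(x)}2\,s(x,y)^2=\frac{\gamma^2c(x)^2}{1-\gamma^2f(x)^2}.
\]
Thus $\Var\E[\sigma\mid Z]=\E_Dg$ and $0\le g\le1$. Since $s+\E\sigma\in[-1,1]$, we also have $|s|\le2$ and $|\bar\sigma-s|\le2$.

We replace the rational function $s$ by
\[
\psi(x,y)=s(x,y)\,\big(1-\omega(yf(x))\big).
\]
Since $\omega(-1/\gamma)=1$, the polynomial $1-\omega(u)$ is divisible by $1+\gamma u$. So $\psi$ is a polynomial of degree at most $j$ in the variables $yh(x)$. Moreover $|\bar\sigma-\psi|\le|\bar\sigma-s|+|s|\le4$. Hence $(\bar\sigma-\psi)^2/16\in\mathcal P_k$ for each value of the triple. Letting $Z''\sim P_{D',f^*}$ given the triple, we obtain
\[
\Var\E[\sigma\mid Z']\ \ge\ \E\bar\sigma^2-\E\big(\bar\sigma-\psi(Z')\big)^2
\ \ge\ \E\big[2\bar\sigma\psi(Z'')-\psi(Z'')^2\big]-16\E\lambda_k(P,P_{D',f^*}).
\]

Now $\E[\bar\sigma\mid Z'']=s(Z'')$ and $2s\psi-\psi^2=s^2\big(1-\omega(yf)^2\big)$. As $\omega^2$ is even, the first expectation on the right equals $\E_{D'}q$, where
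\[
q=g\cdot\big(1-\omega(f)^2\big)=\gamma^2c^2\,w(f).
\]
By \eqref{eq:omega} and \eqref{eq:omegabound}, $q\in\mathcal Q_k$ and $q\ge g/\kappa$. Therefore
\[
\beta\E_{D'}q\ \ge\ \E_Dq-\dis_{k,\beta}(D\|D')\ \ge\ \frac1\kappa\E_Dg-\dis_{k,\beta}(D\|D').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Write $p=1/(\beta\kappa)$, $\delta=\dis_{k,\beta}(D\|D')$ and $\alpha=\Pr[\Bin(M,p)<m]$. Fix a test input $x_0$ and a random triple as in Lemma~\ref{lem:one}. Given the triple, draw $Z'_1,\dots,Z'_M,Z_1,\dots,Z_M$ independently. Each $Z'_i$ has law $P$. Each $Z_i$ is an example from $P_{D,f^*}$ with probability $p$, and a blank otherwise. Let $v_i$ be the least mean squared error for predicting $\sigma$ from $Z'_1,\dots,Z'_i,Z_{i+1},\dots,Z_M$.

The lists that define $v_{i-1}$ and $v_i$ share $M-1$ observations, which we denote by $O$. By the law of total variance,
\[
v_i-v_{i-1}=\E\Big[\Var\big(\E[\sigma\mid O,Z_i]\,\big|\,O\big)-\Var\big(\E[\sigma\mid O,Z'_i]\,\big|\,O\big)\Big].
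\]
Apply Lemma~\ref{lem:one} to the conditional law of the triple given $O$. The blanks multiply the first variance by exactly $p$, so $v_i-v_{i-1}\le\delta/\beta+16\E\lambda_k(P,P_{D',f^*})$.

To bound $v_0$, run $A$ on the first $m$ examples that are not blank, and predict $0$ if there are fewer than $m$. This gives $v_0\le\E(\sigma-A(S)(x_0))^2+\alpha$.

For a function $b:(X\times Y)^M\to[-1,1]$, define
\[
L_{f^*,P,\sigma}(b)=\E_{S'\sim P^M}\big(\sigma-b(S')\big)^2-\E_{S\sim P^m_{D,f^*}}\big(\sigma-A(S)(x_0)\big)^2-16M\lambda_k(P,P_{D',f^*}).
\]
Summing over $i$ shows that, for every finitely supported law of the triple, some $b$ satisfies $\E L_{f^*,P,\sigma}(b)\le\alpha+M\delta/\beta$. Each $L_{f^*,P,\sigma}$ is continuous and convex on a compact cube. By the minimax theorem, any finitely many of the closed sets $\{b:L_{f^*,P,\sigma}(b)\le\alpha+M\delta/\beta\}$ have a common point. By compactness, all of them have a common point $b_{x_0}$.

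Set $A'(S')(x_0)=b_{x_0}(S')$ for every $x_0$. Take $P=P_s$, average over $(x_0,\sigma)\sim P_t$, and divide by $4$.
\end{proof}

If $D\le\beta D'$ pointwise, the divergence vanishes and we recover rejection sampling, up to the factor $\kappa$. More generally, the Cauchy--Schwarz argument of \cite{G15} gives $\E_Dq-\E_{D'}q\le(\chi^2(D\|D')\E_{D'}q)^{1/2}$, so that $\dis_{k,\beta}(D\|D')\le\chi^2(D\|D')/(4(\beta-1))$ for $\beta>1$.

The theorem also applies where density ratios are of no use. Let $D$ be uniform on $\{-1,+1\}^d$ and let the voters be decision trees of depth $l$. A product of $k$ voters has degree at most $kl$ in the coordinates, so every $kl$-wise independent source satisfies $D_s\equiv_kD$, however small its support. Take $D'=D$ and $\beta=1$, and use \eqref{eq:equiv}. Any learner for the uniform distribution then yields one learner that does as well on all these sources, with about $\kappa$ times as many labels.

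\subsection{The Exact Exchange Rate}

We now show that the constant $\kappa$ cannot be improved. For $r>0$, let
\[
\Gamma_m(r)=\sup\Big[\Ecal(\lceil rm\rceil,D')-\Ecal(m,D)\Big],
\]
where the supremum is over all finite $X$ and $\Hcal$, all $D_t$, and all pairs $D\equiv_kD'$. This is the largest loss that can result from trading $m$ labels of one source for $\lceil rm\rceil$ labels of the other.

\begin{theorem}\label{thm:exact}
Let $\eta\in(0,\frac12)$. If $r>\kappa(k,\eta)$, then $\limsup_{m\to\infty}\Gamma_m(r)\le0$. If $r<\kappa(k,\eta)$, then $\liminf_{m\to\infty}\Gamma_m(r)>0$.
\end{theorem}

Our lower bounds use two groups $\Hcal_+$ and $\Hcal_-$ of $N$ voters each. The target marginal is concentrated on a point $x_0$ at which the voters of $\Hcal_\sigma$ output $\sigma$. Every other input consists of a tag and a vector of $2N$ votes.

Let $\mu$ be a finitely supported law on tags $a=(a_+,a_-)\in[-1,1]^2$, invariant under the exchange of the two coordinates. The marginal $D_\mu$ draws $a\sim\mu$ and then draws the votes independently, with mean $a_\sigma$ in $\Hcal_\sigma$. Given the tag, the mean of a product of at most $k$ voters is a monomial in $a$ of degree at most $k$. Hence $D_\mu\equiv_kD_{\mu'}$ whenever $\mu$ and $\mu'$ have the same moments up to degree $k$.

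Put $p_\sigma(a,y)=\mu(a)(1+\gamma ya_\sigma)/2$, write $p_\sigma^m$ for its $m$-fold product, and define
\[
v(m,\mu)=\frac12\sum\frac{p_+^m\,p_-^m}{p_+^m+p_-^m},\qquad
\mathsf h(\mu)=\frac12\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2 ,
\]
with the convention $0/0=0$.

\begin{lemma}\label{lem:groups}
For every $\eta\in[0,\frac12)$,
\[
v(m,\mu)-\frac{2^m}{\sqrt N}\le\Ecal(m,D_\mu)\le v(m,\mu),\qquad
\tfrac14\big(1-\mathsf h(\mu)\big)^{2m}\le v(m,\mu)\le\tfrac14\big(1-\mathsf h(\mu)\big)^m.
\]
\end{lemma}
\begin{proof}
The number $v(m,\mu)$ is the Bayes risk for predicting a uniform sign $\sigma$ from a draw of $p_\sigma^m$, under the loss $(\sigma-b)^2/4$. By the symmetry of $\mu$, the Bayes rule has the same risk for both signs. For every teacher in $\Hcal_\sigma$, the tags and labels have law $p_\sigma^m$. This proves $\Ecal\le v$.

For the lower bound, draw the teacher uniformly. Given its group $\sigma$ and the inputs, a label sequence has probability
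\[
\frac1N\sum_{h\in\Hcal_\sigma}\prod_{i=1}^m\frac{1+\gamma y_ih(x_i)}2 .
\]
Given the tags, this is an average of $N$ independent variables in $[0,1]$, each with mean $\prod_i(1+\gamma y_ia_{i,\sigma})/2$. There are $2^m$ label sequences, so replacing the average by its mean changes the law of $(\sigma,S)$ by at most $2^m/\sqrt N$ in total variation. After this change, the votes are independent of $\sigma$ and the labels given the tags, and the Bayes risk is $v$. The loss lies in $[0,1]$, so the bound follows.

Finally, $\sum\sqrt{p_+^mp_-^m}=(1-\mathsf h)^m$. The upper bound on $v$ follows from $p_+^m+p_-^m\ge2\sqrt{p_+^mp_-^m}$. The lower bound follows from the Cauchy--Schwarz inequality and $\sum(p_+^m+p_-^m)=2$.
\end{proof}

We build the tags as follows. Let $\tau\in(0,1]$, and let $\nu,\nu'$ be finitely supported laws on $[-1,1]$ with the same moments up to degree $k-2$. Under $\mu$,
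\begin{equation}\label{eq:tags}
a_\pm=(1-\tau)u\pm\tau\xi,\qquad\text{where}\quad
\begin{cases}
u\sim\nu\text{ and $\xi$ is an independent uniform sign}&\text{with probability }\frac12,\\
u\sim\nu'\text{ and }\xi=0&\text{with probability }\frac12.
\end{cases}
\end{equation}
Define $\mu'$ in the same way with $\nu$ and $\nu'$ exchanged. Consider a moment $\E u^l\xi^{l'}$ with $l+l'\le k$. If $l'=0$, it is the same under $\mu$ and $\mu'$ by construction. If $l'$ is odd, it vanishes. If $l'\ge2$ is even, it is the same because $l\le k-2$. Hence $D_\mu\equiv_kD_{\mu'}$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:bound} with $\beta=1$, $f^*=h$, $P_s=P_{D',h}$ and $P_t=P_{t,h}$. It gives $\Gamma_m(r)\le\frac14\Pr[\Bin(\lceil rm\rceil,1/\kappa)<m]$, which tends to $0$ if $r>\kappa$.

Now let $r<\kappa$. With $i$ uniform on $\{0,\dots,k-1\}$, let $\nu$ be the law of $\cos(\pi i/j)$, and let $\nu'$ be the law of $\cos(\pi(i+\frac12)/j)$. The average of a trigonometric polynomial of degree less than $k$ over $k$ equally spaced angles is its constant coefficient. So $\nu$ and $\nu'$ have the same moments up to degree $k-1$, and in particular $\E_\nu w=\E_{\nu'}w$.

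On the support of $\nu$ we have $C_j^2=1$, and hence $1-\omega^2=1/\kappa$. On the support of $\nu'$ we have $C_j=0$, and hence $1-\omega^2=1$. Therefore
\[
I:=\E_\nu\frac{\gamma^2}{1-\gamma^2u^2}=\kappa\gamma^2\E_\nu w=\kappa\gamma^2\E_{\nu'}w=\kappa I',
\qquad\text{where}\quad I':=\E_{\nu'}\frac{\gamma^2}{1-\gamma^2u^2}.
\]

Use \eqref{eq:tags} with $\tau=1/\sqrt m$. The log-likelihood ratio of one observation is
\[
\ln\frac{p_+}{p_-}=\frac{2\gamma\tau\xi y}{1+\gamma(1-\tau)uy}+O(\tau^3),
\]
with constants depending only on $\eta$. Under $p_+$ it has mean $I\tau^2+O(\tau^3)$ and variance $2I\tau^2+O(\tau^3)$, and it is bounded by $O(\tau)$. By the Lindeberg central limit theorem, the sum $\Lambda$ of $m$ copies converges in law to $\mathcal N(I,2I)$. Since $v(m,\mu)=\frac12\E_{p_+^m}(1+\exp\Lambda)^{-1}$, we get $v(m,\mu)\to V(I)$, where, for a standard normal $G$,
\[
V(t)=\frac12\E\frac1{1+\exp(t+\sqrt{2t}\,G)}=\frac{\exp(-t/4)}4\E\frac1{\cosh(\sqrt{t/2}\,G)}.
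\]
The second expression comes from a Gaussian change of mean, and shows that $V$ is strictly decreasing. In the same way, $v(\lceil rm\rceil,\mu')\to V(rI')$. Letting $N\to\infty$ in Lemma~\ref{lem:groups} for each $m$, we conclude that
\[
\liminf_{m\to\infty}\Gamma_m(r)\ \ge\ V(rI')-V(\kappa I')\ >\ 0.\qedhere
\]
\end{proof}

Lemma~\ref{lem:groups} also explains why the divergence is multiplied by the sample size in Theorem~\ref{thm:bound}. Take $a_\pm=\pm\tau\xi$ under $\mu$, with $\xi$ a uniform sign, and $a_\pm=0$ under $\mu'$. For $q\in\mathcal Q_2$, the mean $\E_{D_\mu}q$ is an affine function of $\tau^2\in[0,1]$ with values in $[0,1]$. Hence $\dis_{2,1}(D_\mu\|D_{\mu'})\le\tau^2$. Yet $\mathsf h(\mu)\ge\gamma^2\tau^2/2$, so $O(1/(\gamma\tau)^2)$ labels from $D_\mu$ suffice, while $\Ecal(M,D_{\mu'})\to\frac14$ for every $M$ as $N\to\infty$. Here corresponding disagreements differ only by a factor $1\pm\tau^2$. Knowing the disagreements up to a constant factor therefore cannot determine the number of labels.

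\subsection{The Case of Small or Zero Noise}

The constant $\kappa$ diverges as $\eta\to0$. The next theorem shows that the exchange rate stops growing when $\eta$ reaches $1/m$. We write
\[
K=\frac{\min\{m,1/\eta\}}{k^2},\qquad\text{so that }K=\frac m{k^2}\text{ when }\eta=0.
\]

\begin{theorem}\label{thm:clean}
There is a universal constant $C$ such that the following holds for all $m\ge1$ and all even $k$.
\begin{enumerate}
\item[(i)] Let $\eta\in[0,\frac12)$ and $\varepsilon\in(0,\frac12]$. For all $\Hcal$, $D_t$ and $D\equiv_kD'$,
\[
\Rcal(m,D)\le\varepsilon\quad\Longrightarrow\quad\Rcal(M,D')\le26\,\varepsilon\quad\text{for all }M\ge C\,m\,(1+K)\ln\tfrac1\varepsilon.
\]
\item[(ii)] Let $\eta\in[0,\frac14]$. There are $\Hcal$, $D_t$ and $D\equiv_kD'$ such that
\[
\Rcal(M,D)\le\tfrac12\exp\Big(-\frac M{256\,m}\Big)\ \text{ for all }M,\qquad
\Rcal(M,D')\ge\tfrac15\ \text{ for all }M\le\frac{mK}{10}.
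\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $A$ attain $\Ecal(m,D)\le\varepsilon$, and put $\ell(h,x)=\frac14\E_{S\sim P_{D,h}^m}(h(x)-A(S)(x))^2$. Let $\eta'=\max\{\eta,1/(100m)\}$. Raising the noise rate to $\eta'$ changes the law of $m$ examples by at most $0.01$ in total variation, so it raises $\ell(h,x)$ by at most $0.01$. A learner on $D'$ can raise the noise rate of its own sample to $\eta'$ by flipping labels at random.

Apply Theorem~\ref{thm:bound} at noise rate $\eta'$, with $\beta=1$ and $M_0=\lceil(2m+24)\,\kappa(k,\eta')\rceil$ examples. By \eqref{eq:omegabound}, $\kappa(k,\eta')\le1+100K$. By Chernoff's bound, the binomial term is at most $\frac14\exp(-26/8)<0.01$. Taking for $P_t$ the point mass at $(x,h(x))$, we see that $A'$ has expected joint error at most $\ell(h,x)+0.02$ at $x$ when the teacher is $h$.

If $\ell(h,x)\le0.04$, then by \eqref{eq:basic} the sign of $A'(S')(x)$ is wrong with probability less than $\frac14$. By Hoeffding's inequality, the majority of $\lceil8\ln(1/\varepsilon)\rceil$ independent runs is then wrong with probability at most $\varepsilon$. By Markov's inequality, the inputs with $\ell(h,x)>0.04$ have target mass at most $25\varepsilon$. The total risk is at most $26\varepsilon$.

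(ii) Let $F(\theta)=\frac1k\big|\sum_{l=0}^{k-1}\exp(\mathrm il\theta)\big|^2$ be the Fej\'er kernel. It has degree $k-1$ and constant coefficient $1$, and $F(0)=k$. For $i=0,\dots,2k-1$, let $\nu$ give weight $F(\theta)/(2k)$ to $\cos\theta$ at $\theta=\pi i/k$. Let $\nu'$ do the same at $\theta=\pi(i+\frac12)/k$.

For $l\le k-2$, the function $F(\theta)\cos^l\theta$ has degree less than $2k$. So $\nu$ and $\nu'$ are probability laws with the same moments up to degree $k-2$. Moreover $\nu(\{1\})=\frac12$, while $1-u^2\ge\sin^2(\pi/2k)\ge1/k^2$ on the support of $\nu'$.

Put $z=\max\{\eta,1/m\}$ and $\tau=\sqrt{z/m}\le z$. Let $D=D_\mu$ and $D'=D_{\mu'}$ be given by \eqref{eq:tags}. Under $\mu$, the event $\{u=1,\ \xi\ne0\}$ has probability $\frac14$. On this event, the label $-1$ has probability $\eta$ for one group and $\eta+\gamma\tau$ for the other. Since $\gamma\ge\frac12$,
\[
\mathsf h(\mu)\ge\frac18\big(\sqrt{\eta+\gamma\tau}-\sqrt\eta\big)^2\ge\frac{\gamma^2\tau^2}{32(\eta+\tau)}\ge\frac1{256\,m}.
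\]
Under $\mu'$, the inequality $(\sqrt{p_+}-\sqrt{p_-})^2\le(p_+-p_-)^2/(p_++p_-)$ gives
\[
\mathsf h(\mu')\le\frac12\E_{\nu'}\frac{\gamma^2\tau^2}{1-\gamma^2(1-\tau)^2u^2}\le\frac{k^2\tau^2}2=\frac1{2mK}.
\]
Lemma~\ref{lem:groups} and Proposition~\ref{prop:bayes} now give the bound for $D$. For $M\le mK/10$ they give $\Rcal(M,D')\ge\frac14\cdot\frac9{10}-2^M/\sqrt N$, which is at least $\frac15$ when $N$ is large.
\end{proof}

Without noise, two sources can thus have $\dis_\rho=\lambda_\rho=0$ for every posterior and every teacher, although one needs $O(m)$ labels and the other needs $\Omega(m^2)$. At a fixed accuracy no larger gap is possible, whatever the number of voters. The worst-case gap becomes a constant factor exactly when $k$ reaches the order of $\sqrt m$.

\subsection{On the Control of the Target Joint Error from Unlabeled Data}\label{s:unlabeled}

The part of $\lambda_\rho$ that cannot be observed is the target joint error. We now show that a suitable prior bounds its expectation by a disagreement computed without labels. The resulting bound is tight for every pair of marginals, up to a constant factor and a term that vanishes with more unlabeled data. The learner knows $\Hcal$ and $\eta\in[0,\frac12)$, but neither marginal.

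Let $L\ge1$. The learner receives a pool $U$ of $mL$ source inputs, of which the first $m$ are labeled and form $S$. It also receives a sample $T$ of $L$ target inputs. For a prior $\pi$, simulate a sample $\tilde S$ by drawing $h\sim\pi$, drawing $m$ inputs from $U$ without replacement, and labeling them by $h$ with noise $\eta$. Let
\[
\Psi(\pi)=\E_{\tilde S}\,d_T\big(f_{\rho_{\pi,\tilde S}}\big),
\]
where $d_T$ is the empirical disagreement on $T$. Let $\hat\pi$ maximize $\Psi$ over $\Pi=\{\pi:\pi(h)\ge\frac1{2n}\text{ for all }h\}$, with ties broken by a rule that depends only on $\Psi$. The learner returns $\hat\rho=\rho_{\hat\pi,S}$.

\begin{theorem}\label{thm:algo}
For all marginals $D_s$ and $D_t$ and every teacher $h\in\Hcal$,
\[
\E e_{P_{t,h}}(f_{\hat\rho})\ \le\ 2\E\Psi(\hat\pi)+\frac{4\ln n}L\ \le\ 8\Big(\Ecal(m,D_s)+\frac{\ln n}L\Big).
\]
In particular, $\E R_{P_{t,h}}(B_{\hat\rho})\le32\big(\Rcal(m,D_s)+\frac{\ln n}L\big)$.
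\end{theorem}
\begin{proof}
Let $\hat p_1,\dots,\hat p_J$ each be an average of $L$ i.i.d.\ variables in $[0,1]$, with means $p_1,\dots,p_J$. We have $\E\exp(tL\hat p_i)\le\exp\big(Lp_i(\exp t-1)\big)$. Taking $t=\pm1$ shows that $\exp(L(\hat p_i-2p_i))$ and $\exp(\frac L2(p_i-2\hat p_i))$ have means at most $1$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\E\max_i(\hat p_i-2p_i)\le\frac{\ln J}L,\qquad\E\max_i(p_i-2\hat p_i)\le\frac{2\ln J}L.
\end{equation}

For a learner $A$, let $\ell_A(h)$ be the expected joint error of $A(\tilde S)$ on $T$ when the teacher is $h$, with $U$ and $T$ held fixed. As in Proposition~\ref{prop:bayes}, $\frac12\Psi(\pi)=\min_A\langle\pi,\ell_A\rangle$. The minimum is attained by the vote of the Gibbs posterior, whose loss vector $\ell_\pi$ is continuous in $\pi\in\Pi$.

For $\pi'\in\Pi$ and $t\in(0,1]$, put $\pi_t=(1-t)\hat\pi+t\pi'$. Then
\[
\langle\pi_t,\ell_{\pi_t}\rangle=\tfrac12\Psi(\pi_t)\le\tfrac12\Psi(\hat\pi)\le\langle\hat\pi,\ell_{\pi_t}\rangle,
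\]
so $\langle\pi'-\hat\pi,\ell_{\pi_t}\rangle\le0$. Letting $t\to0$ gives $\langle\pi',\ell_{\hat\pi}\rangle\le\frac12\Psi(\hat\pi)$. We may choose $\pi'$ with $\pi'(h)\ge\frac12$, and so $\ell_{\hat\pi}(h)\le\Psi(\hat\pi)$ for every $h$.

Given $T$ and the unordered pool, $\hat\pi$ is fixed and $S$ has the law of $\tilde S$ with the true teacher. The empirical joint error of $\hat\rho$ on $T$ therefore has expectation at most $\E\Psi(\hat\pi)$. The true and the empirical joint errors of $\hat\rho$ are the same weighted average over the $n^2$ pairs of voters. The second bound in \eqref{eq:max}, with $J=n^2$, proves the first inequality of the theorem.

Let $A^*$ attain $\Ecal(m,D_s)$. Then $\frac12\Psi(\hat\pi)\le\max_h\ell_{A^*}(h)$. Following Hoeffding's treatment of $U$-statistics \cite{H63}, split $U$ into $L$ blocks of size $m$, and pair each block with one point of $T$. Let $\hat p_h$ be the average over the blocks of the loss of $A^*$ at the paired point, in expectation over the label noise, when the teacher is $h$. This is an average of $L$ i.i.d.\ variables in $[0,1]$, with mean at most $\Ecal(m,D_s)$. Averaging $\hat p_h$ over all orderings of $U$ and $T$ gives $\ell_{A^*}(h)$. By convexity of the maximum and \eqref{eq:max},
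\[
\tfrac12\E\Psi(\hat\pi)\le\E\max_h\hat p_h\le2\,\Ecal(m,D_s)+\frac{\ln n}L .
\]
This proves the second inequality. The last claim follows from \eqref{eq:basic} and Proposition~\ref{prop:bayes}.
\end{proof}

Since $\Psi$ is a minimum of linear functions, choosing $\hat\pi$ is a concave maximization problem. At a fixed accuracy, the learner uses $O(m\ln n)$ source inputs. The next proposition shows that this many are needed even if all of them are labeled. It hides one atypical voter among many independent ones, an idea used in semi-supervised learning by Golovnev et al.\ \cite{GPS19}.

\begin{proposition}\label{prop:unlabeled}
Let $\eta=0$ and $m,N\ge1$. There are a set of $2N$ voters, a target marginal and a family $\mathcal D$ of source marginals with the following properties. Every $D\in\mathcal D$ satisfies $\Rcal(M,D)\le2\exp(-M/(18m))$ for all $M$. Every learner that receives at most $\frac13m\ln N$ labeled source examples has expected target risk at least $\frac12(1-N^{-1/4})$ for some $D\in\mathcal D$ and some teacher.
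\end{proposition}
\begin{proof}
Use the groups $\Hcal_\pm$ and the target point $x_0$ as before. Under $D_0$, an input is tagged as active with probability $1/m$. On an inactive input, all voters output $+1$. On an active input they vote independently, and output $+1$ with probability $\frac23$ in $\Hcal_+$ and $\frac13$ in $\Hcal_-$. For $g\in\Hcal_-$, the marginal $D_g$ is the same, except that $g$ uses the probability $\frac23$. Let $\mathcal D$ consist of $D_0$ and all the $D_g$.

For $D_0$, predict the majority label of the active examples. By Chernoff's bound, the error probability is at most $\big(1-\frac1m(1-\frac{2\sqrt2}3)\big)^M\le\exp(-M/(18m))$. For $D_g$, predict $-1$ if $g$ is consistent with the sample, and use the same majority otherwise. Any other teacher disagrees with $g$ with probability at least $4/(9m)$, so this adds at most $\exp(-4M/(9m))$ to the error.

For the second property, compare two scenarios. In the first, the marginal is $D_0$ and the teacher is uniform in $\Hcal_+$. In the second, $g$ is uniform in $\Hcal_-$, the marginal is $D_g$ and the teacher is $g$. The correct target labels are opposite.

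Condition on which examples are active, and let $t$ be their number. Let $b_\sigma$ be the law, under $D_0$, of the $t$ active votes of a member of $\Hcal_\sigma$. Let $Q$ draw the active inputs as $D_0$ does, and draw their labels $\mathbf y\sim b_+$ independently of them. The densities of the two scenarios with respect to $Q$ are
\[
\frac1N\sum_{h\in\Hcal_\sigma}\frac{\mathbf 1[\text{the votes of $h$ equal }\mathbf y]}{b_\sigma(\mathbf y)},\qquad\sigma=+\ \text{ and }\ \sigma=-.
\]
Under $Q$ and given $\mathbf y$, each density has mean $1$ and variance at most $3^t/N$. So the scenarios are within $\sqrt{3^t/N}$ in total variation.

With $M\le\frac13m\ln N$ examples, $t\sim\Bin(M,1/m)$ and $\E3^{t/2}\le\exp(3M/(4m))\le N^{1/4}$. The total variation is therefore at most $N^{-1/4}$, and the average of the two risks is at least $\frac12(1-N^{-1/4})$.
\end{proof}

On this family, the majority vote of Theorem~\ref{thm:algo} saves a factor of order $\ln n$ in labels over every learner that has no additional source inputs, including empirical risk minimization.

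Two questions remain open. First, the learner of Theorem~\ref{thm:bound} comes from a minimax argument, and we do not know when it can be made efficient. Second, although that theorem holds for arbitrary domains, it is informative only when $\lambda_k$ is small compared with $1/M$, and our sharp rates concern random label noise. We do not know which order of joint errors is needed when a constant fraction of the labels is adversarial.

\begin{thebibliography}{99}\small

\bibitem{BD10} S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 79, 2010.

\bibitem{MMR09} Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In \emph{COLT}, 2009.

\bibitem{HK19} S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In \emph{NeurIPS}, 2019.

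\bibitem{HK24} S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.

\bibitem{G13} P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A PAC-Bayesian approach for domain adaptation with specialization to linear classifiers. In \emph{ICML}, 2013.

\bibitem{G15} P. Germain, A. Habrard, F. Laviolette, and E. Morvant. An improvement to the domain adaptation bound in a PAC-Bayesian context. arXiv preprint, January 2015.

\bibitem{G16} P. Germain, A. Habrard, F. Laviolette, and E. Morvant. A new PAC-Bayesian perspective on domain adaptation. In \emph{ICML}, 2016.

\bibitem{L06} A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In \emph{NIPS}, 2006.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 1958.

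\bibitem{HKS94} D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 1994.

\bibitem{DLM25} Z. Dong, Z. Liu, and Y. Mao. On the hardness of unsupervised domain adaptation: Optimal learners and information-theoretic perspective. arXiv:2507.06552, 2025.

\bibitem{PGL18} A. Pagnoni, S. Gramatovici, and S. Liu. PAC learning guarantees under covariate shift. arXiv:1812.06393, 2018.

\bibitem{K20} D. Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families. arXiv:2011.03693, 2020.

\bibitem{GN98} I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. \emph{Probability Theory and Related Fields}, 111, 1998.

\bibitem{KM77} J. K\"orner and K. Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.

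\bibitem{MP18} A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64, 2018.

\bibitem{AB20} E. Abbe and E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability}, 30, 2020.

\bibitem{LN90} N. Linial and N. Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem{LNS99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{GPS19} A. Golovnev, D. P\'al, and B. Sz\"or\'enyi. The information-theoretic value of unlabeled data in semi-supervised learning. In \emph{ICML}, 2019.

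\end{thebibliography}

\end{document}
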